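\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage[square]{natbib}
\setlist{noitemsep}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCOI}{\ensuremath{\mathcal{ALCOI}}}
\newcommand{\ALCOImu}{\ensuremath{\mathcal{ALCOI}\mu}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\hyp}{\mathcal{H}}
\newcommand{\Gmc}{\mathcal{G}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Vmc}{\mathcal{V}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\cn}[1]{\mathsf{#1}}
\newcommand{\tup}[1]{\langle #1\rangle}

\title{Computing Optimal Hypotheses for \ALC{} When They Exist:\\
A Short Proof and a Counterexample}
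\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signature-based abduction asks for an explanation of an observation that uses only names from a given finite signature. Koopmann, Del-Pinto, Tourret and Schmidt (2020) state that an \ALC{} abduction problem that has a hypothesis also has an optimal one, computable as a disjunction of \ALCOImu{} knowledge bases. We show that the existence claim is false, already for a knowledge base with two axioms. We then give a short proof of what remains: whenever an optimal hypothesis of this form exists, one can be computed. The definition of optimality is unchanged. For every problem, the same construction gives the weakest disjunction of this form that entails the observation and uses a prescribed finite set of individual names, which must include those of the input. The proof replaces the resolution calculus by one explicit formula built from types.
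\end{abstract}

\section{Introduction}

Abduction is the search for assumptions that, together with some background knowledge, account for an observation. In description logics (DLs), it is used for diagnosis and for repairing ontologies that miss an expected consequence \citep{EKS06}. In its \emph{signature-based} form, the assumptions must be phrased in a given set $\Sigma$ of concept and role names, the \emph{abducibles}. For example, let the background knowledge base (KB) be
\[
 \KB=\{\ \cn{Leak}\sqsubseteq\cn{Wet},\quad \cn{Wet}\sqsubseteq\forall\cn{above}.\cn{Wet}\ \},
\]
let the observation be $\cn{Wet}(a)$, and let $\Sigma=\{\cn{Leak},\cn{above}\}$. A leak at $a$ explains the observation, and so does a leak any number of floors higher up. A single assertion with an inverse role and a least fixpoint covers all these explanations:
\[
 \big(\mu X.(\cn{Leak}\sqcup\exists\cn{above}^-.X)\big)(a).
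\]
A hypothesis that covers every \ALC{} hypothesis in this way is called \emph{optimal}.

\citet{KDTS20} studied this problem for arbitrary \ALC{} KBs, observations and signatures, extending work of \citet{DS19}. Their main theorem (Theorem~3 of the technical report) says that their procedure produces an optimal hypothesis in the form of a disjunction of KBs in \ALCOImu, the extension of \ALC{} with nominals, inverse roles and fixpoints. The only exception they make is for problems without any hypothesis. The procedure adapts the resolution calculus of \citet{KS15}. Its correctness argument involves refutational completeness, a set-of-support strategy, and the introduction and removal of auxiliary names. We know of no other proof.

This theorem cannot be proved as it stands, because it is false. Optimality refers to hypotheses with arbitrary individual names, and such hypotheses can describe cycles that \ALCOImu{} cannot detect. We therefore prove its conclusion for every problem on which that conclusion can hold. We do so with a different procedure, and make no claim about what the resolution procedure computes.

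The idea is to list the finitely many sets of types that can occur in a model of the background knowledge that violates the observation. For each such set, greatest fixpoints over $\Sigma$ describe which elements could take which type. The hypothesis says that, in each set, some type can be taken by no element. If the hypothesis fails, then the pairs of an element and a type it can take form a countermodel.

The closest earlier construction is the tree automaton with which \citet[Theorem~15]{LW11} represent uniform interpolants of \ALC{} TBoxes, itself based on work of D'Agostino and Hollenberg \citeyearpar{DH00}. Our concepts $F_t$ are the transitions of that automaton, with nominals and inverse roles added. We use one system of such concepts for each set of types, which takes care of assertions and of the negated observation. Reasoning with sets of types goes back to \citet{Pratt79}. \citet{Koopmann21} uses types to find and bound a single ABox hypothesis, without asking for optimality. Our counterexample rests on the known fact that tree-like tests cannot recognise two-colourability \citep{FV98}; see \citet{LW17} for its role in DLs. For a survey of uniform interpolation in DLs, see \citet{JKK25}.

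In summary, we show the following for finite signatures.
\begin{itemize}
\item Some \ALC{} problem has hypotheses, but no optimal one that is a disjunction of \ALCOImu{} KBs (Theorem~\ref{thm:counter}).
\item For every problem and every finite nonempty set $N$ of individual names that includes those of the input, one can compute the weakest such disjunction over $\Sigma$ and $N$ that entails the observation together with $\KB$ (Theorem~\ref{thm:weakest}).
\item If an optimal hypothesis of this form exists, then one can be computed (Theorem~\ref{thm:main}, the main theorem). We do not decide whether one exists.
\item Even if none exists, the disjunction computed for $N$ covers every \ALC{} hypothesis whose role assertions form a forest outside $N$ (Theorem~\ref{thm:acyclic}).
\end{itemize}
Besides the Knaster--Tarski theorem, the only result we use without proof is the decidability of \ALCOImu. It is needed only to test the output for consistency.

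\section{Knowledge Bases and Morphisms}

We use countably infinite sets of concept names $A$, role names $r$, individual names $a$ and concept variables $X$. A \emph{role} $R$ is a role name $r$ or its inverse $r^-$, and $(r^-)^-=r$. The concepts of \ALCOImu{} are given by
\[
 C ::= \bot\mid A\mid\{a\}\mid X\mid\neg C\mid C\sqcup C\mid\exists R.C\mid\mu X.C ,
\]
where in $\mu X.C$ the variable $X$ occurs only \emph{positively}, that is, under an even number of negations. The operators $\top$, $\sqcap$, $\forall$ and $\nu$ are the usual abbreviations. An empty $\bigsqcup$ is $\bot$ and an empty $\bigsqcap$ is $\top$. An \emph{axiom} is a concept inclusion (CI) $C\sqsubseteq D$ or an assertion $C(a)$ or $r(a,b)$, with $C$ and $D$ closed. A \emph{KB} is a finite set of axioms, read as a conjunction. Disjunctions of KBs are finite. The logic \ALCOI{} omits variables and fixpoints, and \ALC{} also omits nominals $\{a\}$ and inverse roles.

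The semantics is the standard one. We write $C^{\Imc,\Vmc}$ for the extension of $C$ in the interpretation $\Imc$ under the valuation $\Vmc$ of the variables, and $C^\Imc$ if $C$ is closed. As in \citet{KDTS20}, distinct individual names may denote the same element. Every assertion is equivalent to a CI: $C(a)$ to $\{a\}\sqsubseteq C$, and $r(a,b)$ to $\{a\}\sqsubseteq\exists r.\{b\}$.

For an expression $E$, let $\sig(E)$ be the set of its concept and role names and $\ind(E)$ the set of its individual names. A \emph{signature} is a finite set of concept and role names. Let $\Sigma$ be a signature and $N$ a finite set of individual names. We say that $E$ is \emph{over $\Sigma$ and $N$} if $\sig(E)\subseteq\Sigma$ and $\ind(E)\subseteq N$. A \emph{$\Sigma$-role} is a role $r$ or $r^-$ with $r\in\Sigma$. The set $\At$ of \emph{atoms} consists of the concept names in $\Sigma$ and the nominals $\{a\}$ with $a\in N$.

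We need the bounded morphisms of modal logic and their standard preservation property.

\begin{definition}
A map $\pi:\Delta^\Jmc\to\Delta^\Imc$ is a \emph{$(\Sigma,N)$-morphism} from $\Jmc$ to $\Imc$ if
\begin{enumerate}[label=\textbf{M\arabic*},leftmargin=*]
\item\label{M1} $B^\Jmc=\pi^{-1}(B^\Imc)$ for every $B\in\At$, and
\item\label{M2} for every $\Sigma$-role $R$ and $x\in\Delta^\Jmc$, $\pi$ maps the set of $R$-successors of $x$ onto the set of $R$-successors of $\pi(x)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:morphism}
Let $\pi$ be a $(\Sigma,N)$-morphism from $\Jmc$ to $\Imc$. Then $C^\Jmc=\pi^{-1}(C^\Imc)$ for every closed concept $C$ over $\Sigma$ and $N$. Every disjunction of KBs over $\Sigma$ and $N$ that holds in $\Imc$ also holds in $\Jmc$.
\end{lemma}
\begin{proof}
We show $C^{\Jmc,\pi^{-1}\circ\Vmc}=\pi^{-1}(C^{\Imc,\Vmc})$ for all $\Vmc$, by induction on $C$. This is clear for $\bot$ and variables, and is \ref{M1} for atoms. Preimages commute with complements and arbitrary unions, and by \ref{M2} with $\exists R$. The extension of $\mu X.C$ is the union of its approximants $W_\alpha=\bigcup_{\beta<\alpha}C^{\Imc,\Vmc[X\mapsto W_\beta]}$, and by induction on the ordinal $\alpha$ the corresponding approximant in $\Jmc$ is $\pi^{-1}(W_\alpha)$. The second claim follows because axioms are equivalent to CIs and preimages preserve inclusions.
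\end{proof}

\section{The Abduction Problem and Its Limits}

The following conditions are those of \citet[Definition~1]{KDTS20}.

\begin{definition}\label{def:problem}
An \emph{abduction problem} $\tup{\KB,\Psi,\Sigma}$ consists of \ALC{} KBs $\KB$ and $\Psi$ and a signature $\Sigma$. A \emph{solution}, or \emph{optimal hypothesis}, is a disjunction $\hyp$ of \ALCOImu{} KBs such that
\begin{enumerate}[label=\textbf{A\arabic*},leftmargin=*]
\item\label{A1} $\KB\wedge\hyp$ is satisfiable,
\item\label{A2} $\KB\wedge\hyp\models\Psi$,
\item\label{A3} $\sig(\hyp)\subseteq\Sigma$, and
\item\label{A4} $\KB\wedge\hyp'\models\hyp$ for every \ALC{} KB $\hyp'$ that satisfies \ref{A2} and \ref{A3}.
\end{enumerate}
A \emph{hypothesis} is only required to satisfy \ref{A1}--\ref{A3}.
\end{definition}

The KB $\hyp'$ in \ref{A4} may use any individual names. This is deliberate: it is the reason Koopmann et al.\ give for admitting inverse roles and nominals in $\hyp$. However, these constructs do not suffice.

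\begin{theorem}\label{thm:counter}
The abduction problem with
\[
 \KB=\{\,A\sqcap\exists r.A\sqsubseteq B,\ \ \neg A\sqcap\exists r.\neg A\sqsubseteq B\,\},\qquad
 \Psi=\{(\exists r.B)(a)\},\qquad \Sigma=\{r\}
\]
has hypotheses in \ALC, but no disjunction of \ALCOImu{} KBs satisfies \ref{A2}--\ref{A4}.
\end{theorem}
\begin{proof}
For every individual name $b$, the KB $\hyp_b=\{r(a,b),r(b,b)\}$ is a hypothesis. It is consistent with $\KB$, and whether or not $b$ belongs to $A$, one of the two CIs puts $b$ into $B$.

Suppose that $\Gmc$ satisfies \ref{A2}--\ref{A4}. Let $N=\ind(\Gmc)\cup\{a\}$ and choose $b\notin N$. Define $\Imc$ and $\Jmc$ by
\begin{align*}
 \Delta^\Imc&=\{d,e\}, & r^\Imc&=\{(d,e),(e,e)\}, & A^\Imc&=\emptyset, & B^\Imc&=\{d,e\},\\
 \Delta^\Jmc&=\{d,e_0,e_1\}, & r^\Jmc&=\{(d,e_0),(d,e_1),(e_0,e_1),(e_1,e_0)\}, & A^\Jmc&=\{e_0\}, & B^\Jmc&=\{d\}.
\end{align*}
In both, all names in $N$ denote $d$, and we set $b^\Imc=e$. Then $\Imc\models\KB\wedge\hyp_b$, so $\Imc\models\Gmc$ by \ref{A4}. The map that fixes $d$ and sends $e_0$ and $e_1$ to $e$ is a $(\Sigma,N)$-morphism from $\Jmc$ to $\Imc$, so $\Jmc\models\Gmc$ by Lemma~\ref{lem:morphism}. But $\Jmc\models\KB$ and $\Jmc\not\models\Psi$, which contradicts \ref{A2}.
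\end{proof}

The loop is not essential. Any odd cycle of fresh $r$-successors of $a$ can be used, with a cycle of twice the length in $\Jmc$.

Theorem~\ref{thm:counter} leaves two options. One can bound the individual names in the competing hypotheses, or one can keep Definition~\ref{def:problem} and ask for a solution whenever there is one. A single construction does both.

\section{Computing Optimal Hypotheses from Types}\label{sec:construction}

Fix an abduction problem $\tup{\KB,\Psi,\Sigma}$ and a finite nonempty set $N\supseteq\ind(\KB\cup\Psi)$ of individual names. Throughout this section, the assertions in $\KB$ and $\Psi$ are written as CIs. We construct a disjunction $\hyp_N$ in four steps.

\subsection{Step 1: Quasimodels}

Let $\sub$ consist of the atoms and of all subconcepts of the CIs in $\KB\cup\Psi$. A \emph{type} is a set $t\subseteq\sub$ with $\bot\notin t$ such that, for all $\neg C$ and $C\sqcup D$ in $\sub$,
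\[
 \neg C\in t\text{ iff }C\notin t,\qquad C\sqcup D\in t\text{ iff }C\in t\text{ or }D\in t.
\]
For types $t,u$ and a role $R$, we write $t\to_R u$ if
\begin{itemize}
\item for all $\exists R.C\in\sub$, $C\in u$ implies $\exists R.C\in t$, and
\item for all $\exists R^-.C\in\sub$, $C\in t$ implies $\exists R^-.C\in u$.
\end{itemize}
Thus $t\to_R u$ iff $u\to_{R^-}t$. A set $T$ of types \emph{satisfies} $C\sqsubseteq D$ if every type in $T$ that contains $C$ contains $D$.

\begin{definition}
A \emph{quasimodel} (of $\KB\wedge\neg\Psi$) is a set $T$ of types such that
\begin{enumerate}[label=\textbf{Q\arabic*},leftmargin=*]
\item\label{Q1} for each $a\in N$, exactly one type $t_a\in T$ contains $\{a\}$,
\item\label{Q2} whenever $\exists R.C\in t\in T$, there is $u\in T$ with $t\to_R u$ and $C\in u$, and
\item\label{Q3} $T$ satisfies all CIs in $\KB$, but not all CIs in $\Psi$.
\end{enumerate}
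\end{definition}
There are finitely many quasimodels, and they can be listed by testing all sets of types.

\subsection{Step 2: Describing Types within $\Sigma$}

Let $T$ be a quasimodel. Take a variable $X_t$ for each $t\in T$, and let $F_t$ be the conjunction of the following concepts, where $u$ ranges over $T$:
\begin{align}
 &B\text{ if }B\in t,\text{ and }\neg B\text{ otherwise,} && \text{for each }B\in\At, \label{eq:atoms}\\
 &\textstyle\forall R.\bigsqcup\{X_u\mid t\to_R u\} && \text{for each $\Sigma$-role }R, \label{eq:all}\\
 &\textstyle\exists R.\bigsqcup\{X_u\mid t\to_R u,\ C\in u\} && \text{for each $\exists R.C\in t$ with $R$ a $\Sigma$-role}. \label{eq:some}
\end{align}
The concepts $F_t$ are over $\Sigma$ and $N$, and all variables occur in them positively.

\subsection{Step 3: Eliminating the Variables}

We now solve the system $X_t\sqsubseteq F_t$ by the elimination method of \citet{Bekic84}.

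\begin{lemma}\label{lem:bekic}
Let $F_1,\dots,F_n$ be concepts whose free variables are among $X_1,\dots,X_n$ and occur only positively. Call a tuple $W=(W_1,\dots,W_n)$ of subsets of $\Delta^\Imc$ a \emph{post-fixpoint} if $W_i\subseteq F_i^{\Imc,W}$ for all $i$, where $X_j$ is interpreted as $W_j$. One can compute closed concepts $E_1,\dots,E_n$, using only names from the $F_i$, such that in every $\Imc$ the tuple $(E_1^\Imc,\dots,E_n^\Imc)$ is the componentwise greatest post-fixpoint.
\end{lemma}
\begin{proof}
We use induction on $n$; the case $n=0$ is trivial. Let $G=\nu X_n.F_n$. Substitute $G$ for $X_n$ in $F_1,\dots,F_{n-1}$, avoiding capture, and obtain $E_1,\dots,E_{n-1}$ from this smaller system. Let $E_n$ be $G$ with $E_i$ substituted for $X_i$, $i<n$. The resulting tuple is a post-fixpoint, by the induction hypothesis for $i<n$ and by the definition of $G$ for $i=n$.

If $W$ is any post-fixpoint, then $W_n\subseteq G^{\Imc,W}$ by the Knaster--Tarski theorem. By monotonicity, $(W_1,\dots,W_{n-1})$ is a post-fixpoint of the smaller system. Hence $W_i\subseteq E_i^\Imc$ for $i<n$, and then $W_n\subseteq G^{\Imc,W}\subseteq E_n^\Imc$.
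\end{proof}

Applied to $(F_t)_{t\in T}$, the lemma yields closed concepts $E_{T,t}$ over $\Sigma$ and $N$.

\subsection{Step 4: Excluding All Quasimodels}

We define
\[
 \hyp_N\ =\ \bigwedge_{T\text{ quasimodel}}\ \ \bigvee_{t\in T}\ \big(E_{T,t}\sqsubseteq\bot\big).
\]
By distributivity, $\hyp_N$ is a disjunction of \ALCOImu{} KBs over $\Sigma$ and $N$, with one KB for each way of picking one type from every quasimodel. If there is no quasimodel, $\hyp_N$ is the empty KB.

\begin{lemma}\label{lem:sound}
$\KB\wedge\hyp_N\models\Psi$.
\end{lemma}
\begin{proof}
Let $\Imc\models\KB\wedge\neg\Psi$. For $d\in\Delta^\Imc$, let $\tp(d)=\{C\in\sub\mid d\in C^\Imc\}$. This is a type, and $(d,e)\in R^\Imc$ implies $\tp(d)\to_R\tp(e)$. Hence $T=\{\tp(d)\mid d\in\Delta^\Imc\}$ is a quasimodel. For the same reason, the sets $W_t=\{d\mid\tp(d)=t\}$, $t\in T$, form a post-fixpoint of $(F_t)_{t\in T}$. So $\emptyset\neq W_t\subseteq E_{T,t}^\Imc$ for all $t\in T$, and $\Imc\not\models\hyp_N$.
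\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:pairs}
If $\Imc\not\models\hyp_N$, then there is a model $\Jmc$ of $\KB\wedge\neg\Psi$ with a $(\Sigma,N)$-morphism from $\Jmc$ to $\Imc$.
\end{lemma}
\begin{proof}
There is a quasimodel $T$ for which all the sets $W_t=E_{T,t}^\Imc$, $t\in T$, are nonempty. They form a post-fixpoint, so every element of $W_t$ satisfies \eqref{eq:atoms}--\eqref{eq:some}, with $X_u$ read as $W_u$. In particular, \eqref{eq:atoms} gives $W_{t_a}=\{a^\Imc\}$ for $a\in N$. Define $\Jmc$ by
\begin{align*}
 \Delta^\Jmc&=\{(d,t)\mid t\in T,\ d\in W_t\},\\
 A^\Jmc&=\{(d,t)\in\Delta^\Jmc\mid A\in t\},\\
 r^\Jmc&=\{((d,t),(e,u))\in\Delta^\Jmc\times\Delta^\Jmc\mid t\to_r u,\text{ and }(d,e)\in r^\Imc\text{ if }r\in\Sigma\},\\
 a^\Jmc&=(a^\Imc,t_a)\quad\text{for }a\in N.
\end{align*}
Other individual names are interpreted arbitrarily. By the symmetry of $\to_R$, the description of $r^\Jmc$ also applies to inverse roles. We show by induction on $C\in\sub$ that, for all $(d,t)\in\Delta^\Jmc$,
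\begin{equation}\label{eq:truth}
 (d,t)\in C^\Jmc\quad\text{iff}\quad C\in t.
\end{equation}
For concept names this is the definition of $\Jmc$. For nominals it follows from \ref{Q1} and $W_{t_a}=\{a^\Imc\}$. For $\bot$, $\neg$ and $\sqcup$ it follows from the definition of types. Consider $\exists R.C$. If $(d,t)$ has an $R$-successor $(e,u)\in C^\Jmc$, then $t\to_R u$ and $C\in u$, so $\exists R.C\in t$. Conversely, let $\exists R.C\in t$. If $R$ is a $\Sigma$-role, then \eqref{eq:some} provides $u\in T$ and $e\in W_u$ with $t\to_R u$, $C\in u$ and $(d,e)\in R^\Imc$. Otherwise, take $u$ from \ref{Q2} and any $e\in W_u$. In both cases, $(e,u)$ is an $R$-successor of $(d,t)$ that belongs to $C^\Jmc$.

Every type in $T$ occurs in $\Delta^\Jmc$, so \eqref{eq:truth} and \ref{Q3} give $\Jmc\models\KB\wedge\neg\Psi$. Finally, let $\pi(d,t)=d$. Condition \ref{M1} follows from \eqref{eq:truth} and \eqref{eq:atoms}. For a $\Sigma$-role $R$, the map $\pi$ sends $R$-successors of $(d,t)$ to $R$-successors of $d$ by the definition of $\Jmc$, and it reaches all of them by \eqref{eq:all}. This is \ref{M2}.
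\end{proof}

\begin{theorem}\label{thm:weakest}
For every abduction problem and every finite nonempty $N\supseteq\ind(\KB\cup\Psi)$, the disjunction $\hyp_N$ is computable and satisfies \ref{A2} and \ref{A3}. Moreover, $\Gmc\models\hyp_N$ for every disjunction $\Gmc$ of \ALCOImu{} KBs over $\Sigma$ and $N$ with $\KB\wedge\Gmc\models\Psi$.
\end{theorem}
\begin{proof}
The first sentence holds by construction and Lemma~\ref{lem:sound}. If $\Imc\models\Gmc$ and $\Imc\not\models\hyp_N$, then the interpretation $\Jmc$ from Lemma~\ref{lem:pairs} satisfies $\KB\wedge\neg\Psi$ and, by Lemma~\ref{lem:morphism}, also $\Gmc$. This contradicts $\KB\wedge\Gmc\models\Psi$.
\end{proof}

It remains to obtain \ref{A4}, in which the individual names are unrestricted.

\begin{lemma}\label{lem:names}
If some disjunction $\Gmc$ of \ALCOImu{} KBs satisfies \ref{A2}--\ref{A4}, then $\hyp_N$ satisfies \ref{A4}.
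\end{lemma}
\begin{proof}
Entailments are preserved by every substitution $\sigma$ of individual names for individual names. Indeed, $\Imc$ satisfies $\sigma(\Phi)$ iff $\Phi$ holds once each name $c$ is reinterpreted as $\sigma(c)^\Imc$.

Let $\hyp'$ be an \ALC{} KB that satisfies \ref{A2} and \ref{A3}. A bijective renaming that fixes the names in $N$ changes none of $\KB$, $\Psi$ and $\hyp_N$. We may therefore assume that $\ind(\hyp')\cap\ind(\Gmc)\subseteq N$. We have $\KB\wedge\hyp'\models\Gmc$ and $\KB\wedge\Gmc\models\Psi$. Let $\sigma$ replace every name in $\ind(\Gmc)\setminus N$ by one fixed name from $N$. It does not change $\KB$, $\Psi$ or $\hyp'$, so $\KB\wedge\hyp'\models\sigma(\Gmc)$ and $\KB\wedge\sigma(\Gmc)\models\Psi$. Theorem~\ref{thm:weakest} gives $\sigma(\Gmc)\models\hyp_N$, and hence $\KB\wedge\hyp'\models\hyp_N$.
\end{proof}

Condition \ref{A1} can be tested. \citet{SV01} show that satisfiability is decidable for the modal $\mu$-calculus with nominals, converse programs and a universal program, and this logic expresses disjunctions of \ALCOImu{} KBs directly.

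\begin{theorem}\label{thm:main}
There is an algorithm that, given an abduction problem that has a solution, computes a solution. If in addition some \ALC{} KB is a hypothesis, then $\hyp_N$ is a solution for every finite nonempty $N\supseteq\ind(\KB\cup\Psi)$.
\end{theorem}
\begin{proof}
Let $\Gmc$ be a solution. By Theorem~\ref{thm:weakest} and Lemma~\ref{lem:names}, every $\hyp_N$ satisfies \ref{A2}--\ref{A4}. If an \ALC{} KB $\hyp'$ is a hypothesis, then $\KB\wedge\hyp'$ is satisfiable and entails $\hyp_N$, so \ref{A1} holds as well.

In general, start with any admissible $N$, add the remaining individual names to it one at a time, and return the first $\hyp_N$ that satisfies \ref{A1}. This happens at the latest when $\ind(\Gmc)\subseteq N$, because then $\Gmc\models\hyp_N$ by Theorem~\ref{thm:weakest}.
\end{proof}

All proofs in this section apply unchanged if $\KB$ and $\Psi$ are \ALCOI{} KBs.

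\section{Hypotheses with Fresh Individuals}

This section is not needed for Theorem~\ref{thm:main}. It shows that cycles among fresh individuals, as in Theorem~\ref{thm:counter}, are the only obstacle to \ref{A4}. Here $\KB$ and $\Psi$ are \ALC{} KBs in their original form, and $N$ is as in Section~\ref{sec:construction}.

\begin{definition}
Given an \ALC{} KB $\hyp'$, consider the undirected multigraph on $\ind(\hyp')\setminus N$ that has one edge for each role assertion of $\hyp'$ between names in this set. We call $\hyp'$ \emph{$N$-acyclic} if this multigraph is a forest. Loops and parallel edges count as cycles.
\end{definition}

\begin{theorem}\label{thm:acyclic}
For every abduction problem, $\KB\wedge\hyp'\models\hyp_N$ holds for all $N$-acyclic \ALC{} KBs $\hyp'$ that satisfy \ref{A2} and \ref{A3}.
\end{theorem}
\begin{proof}
Suppose that $\Imc\models\KB\wedge\hyp'$ and $\Imc\not\models\hyp_N$, and take $\Jmc$ and $\pi$ from Lemma~\ref{lem:pairs}. By Lemma~\ref{lem:morphism}, $\Jmc$ satisfies all axioms of $\hyp'$ that have no individual name outside $N$, in particular its CIs. The image of $\pi$ contains $a^\Imc$ for all $a\in N$, and by \ref{M2} it is closed under taking successors along $\Sigma$-roles. So $\Imc$ interprets each tree of the forest either entirely inside or entirely outside this image. No role assertion of $\hyp'$ links an outside tree to a name in $N$.

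We reinterpret the names of each inside tree in $\Jmc$. Pick a root $b$ and let $b^\Jmc$ be any element of $\pi^{-1}(b^\Imc)$. Moving away from the root, use \ref{M2} to choose $c^\Jmc\in\pi^{-1}(c^\Imc)$ for each name $c$ so that the assertion joining $c$ to its parent holds. The remaining assertions about this tree have the form $C(c)$, $r(c,a)$ or $r(a,c)$ with $a\in N$. They say that $c$ belongs to $C$, $\exists r.\{a\}$ or $\exists r^-.\{a\}$, respectively, so they hold in $\Jmc$ by Lemma~\ref{lem:morphism}.

Now form the disjoint union of $\Jmc$ and $\Imc$. Interpret the names of outside trees as in $\Imc$ and all other names as in $\Jmc$. Taking the union does not change which \ALC{} concepts an element satisfies. Both parts satisfy the CIs of $\KB\cup\hyp'$, and each assertion of $\KB\cup\hyp'$ concerns one part only and holds there. The axiom of $\Psi$ that fails in $\Jmc$ still fails. This contradicts $\KB\wedge\hyp'\models\Psi$.
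\end{proof}

In particular, if $\Sigma$ contains no role name, then $\hyp_N$ always satisfies \ref{A4}.

\section{Conclusion}

An \ALC{} abduction problem with a hypothesis need not have an optimal one that is a disjunction of \ALCOImu{} KBs. When it has one, an explicit formula over types provides it. The formula is correct for two reasons: the types of a countermodel form a post-fixpoint, and a post-fixpoint with nonempty components yields a countermodel. The same argument covers inputs with nominals and inverse roles, an extension that \citet{KDTS20} left for future work.

Two limitations remain. First, we do not decide whether a solution exists. On a problem without one, the algorithm of Theorem~\ref{thm:main} may run forever or return a hypothesis that is not optimal, although Theorems~\ref{thm:weakest} and~\ref{thm:acyclic} still apply to each $\hyp_N$. Second, the construction goes through doubly exponentially many sets of types, so it is not meant to replace goal-directed resolution in practice.

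\end{document}
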